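# Why Cross-Entropy Learning of Neural Networks Converges Like Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy training often drives the weights of a neural network to infinity, where the usual convergence theorems of non-convex optimization do not apply. We prove that the predicted probabilities on the training set converge nevertheless. This holds for every gradient flow of every locally Lipschitz semialgebraic network, including ReLU networks of any depth with convolutions, skip connections, pooling and normalization. Nothing is assumed about the data, the width, the initialization or the rank of the Jacobian. Moreover, only finitely many limits are possible. For fully connected networks of a given depth and activation, one finite set contains the limits for all widths. For smooth networks, convergence also holds with probability one for stochastic gradient descent with suitably decaying steps. The proof rests on the transcendence of the exponential function in the loss, through the Ax–Schanuel theorem.

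## 1 Introduction

Deep classifiers are trained by simple gradient methods on highly non-convex objectives, and yet their training settles down about as reliably as logistic regression. Jiang (2019) proposed to explain this by separating the *literal space* of weights from a *canonical space* of functions, where the objective is convex. He argued that learning converges in the canonical space, to a global minimum, if the *disparity matrix* linking the two spaces keeps full rank.

Rank conditions of this kind can be verified near suitable initializations of very wide networks (Du et al., 2019; Allen-Zhu et al., 2019). In general they fail, and bad local minima exist at arbitrarily large width (Ding et al., 2019). Then even the first half of the claim, that learning converges to something, is unclear. Mean-field theory often assumes it (Chizat and Bach, 2018). The general theory of tame optimization needs bounded weights (Absil et al., 2005; Davis et al., 2020), which cross-entropy does not provide.

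Several results allow the weights to diverge. Ji and Telgarsky (2019) treat linear models on arbitrary data. Lyu and Li (2020) and Ji and Telgarsky (2020) treat homogeneous networks that already classify every sample correctly. Kranz et al. (2025) show that the loss tends to an asymptotic critical value, and Do et al. (2026) study the limiting direction of the weights. Neither the loss nor the direction determines the predictions, since the logits of an unfitted sample can be bounded differences of diverging terms.

In this paper, we prove convergence in the canonical space with no condition on rank, boundedness, homogeneity or separability. For semialgebraic networks under cross-entropy, we show the following.

- The predictions converge along every gradient flow, and their limit lies in a finite set (Theorems 1 and 3). The same holds for stochastic gradient descent on smooth networks (Theorem 4).
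- On any stretch of gradient flow where the loss barely falls, the predictions barely move, however far the weights travel (Theorem 2).
- For fully connected networks, the finite set can be chosen independently of the width (Theorem 5).

We do not prove that the limit is a global minimum, which is false in this generality. Where convex learning has one outcome, a network has finitely many.

Our main tool is the theorem of Ax (1971), which to our knowledge has not been used to study training dynamics. Lemma 2 is in the spirit of the Sard theorem at infinity of Kurdyka et al. (2000), and of the isotropy theorems of Kashiwara and Schapira (1990). The width reduction in Theorem 5 is a Carathéodory argument. Jacot et al. (2022) give a related reduction for networks with weight decay.

## 2 Problem Formulation

The training set consists of arbitrary inputs $x_1,\dots,x_T$ and targets $y_1,\dots,y_T$. Each target is a probability vector over $C$ classes, so both hard and soft labels are allowed. Weights $w\in\mathbb R^M$ produce a table of logits $F(w)\in\mathbb R^{T\times C}$. The predictions and the loss are

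$$
p_{tc}(w)=\frac{e^{F_{tc}(w)}}{\sum_{c'}e^{F_{tc'}(w)}},\qquad
Q(w)=\ell(p(w)),\qquad \ell(p)=-\sum_{t,c}y_{tc}\log p_{tc}\ge0 .
$$

Regression with the log-cosh loss is a special case: for a residual $e$, take the logits $(e,-e)$ and the target $(\frac12,\frac12)$. Norms are Euclidean unless marked otherwise.

### 2.1 The Literal Space

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A map is semialgebraic if its graph is. Our only standing assumption is that

$$F\ \text{is locally Lipschitz and semialgebraic in } w .$$

This covers any composition of linear and convolutional layers, skip connections, products, ReLU and other continuous piecewise polynomial activations, max pooling, and batch or layer normalization with a positive stabilizer. It does not cover GELU or softmax attention.

### 2.2 The Canonical Space

Jiang represents a function by its Fourier coefficients. The loss sees only the training inputs, so we take as canonical space the set of tables $p$ whose rows are probability vectors. On this space $\ell$ is convex, and its unique minimizer is $p=y$.

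### 2.3 Linking the Two Spaces

For smooth $F$ we have $\nabla Q(w)=H(w)(p(w)-y)$, where $H=DF^\top$ is the disparity matrix. To include ReLU, we replace the equation $v=H(w)r$ by a *disparity relation*. This is a semialgebraic set $\mathcal H$ of triples $(w,r,v)$ such that, along every absolutely continuous path $w(s)$ and for almost every $s$,

$$
r\cdot\frac{d}{ds}F(w(s))=v\cdot w'(s)\qquad\text{whenever }(w(s),r,v)\in\mathcal H. \tag{1}
$$

Fix such a relation, and write $DQ(w)=\{v:(w,\,p(w)-y,\,v)\in\mathcal H\}$.

The basic example consists of all $v=\sum_i r_iv_i$ with $v_i$ in the Clarke subdifferential $\partial F_i(w)$. Equation (1) is then the chain rule for locally Lipschitz semialgebraic functions (Davis et al., 2020, Theorem 5.8), and $DQ$ contains $\partial Q$.

From now on a *path* is a locally absolutely continuous curve $w(s)$, together with a measurable choice $v(s)\in DQ(w(s))$ for almost every $s$. By (1), $\frac{d}{ds}Q(w(s))=v\cdot w'$ almost everywhere. The *cost* of a path is $\int|v|\,|w'|\,ds$. A *training path* is a path on $[0,\infty)$ with

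$$
\int_0^\infty\big(|w'|^2+|v|^2\big)\,ds<\infty. \tag{2}
$$

Every gradient flow $w'=-v$ is a training path, and its cost on an interval equals the decrease of the loss. More generally, (2) holds whenever $-v\cdot w'\ge\kappa(|v|^2+|w'|^2)$ for some $\kappa>0$. This includes layerwise learning rates, bounded and uniformly positive definite preconditioners, and unnormalized steepest descent in any norm.

### 2.4 Published Tools

**(A) Semialgebraic geometry** (van den Dries, 1998). First-order formulas in semialgebraic data define semialgebraic sets. Such sets split into finitely many semialgebraic $C^2$ cells. In a semialgebraic family of sets, the number of connected components is bounded, and a point of each nonempty member can be chosen semialgebraically. In a semialgebraic family of functions of one variable, each function is $C^1$ and monotone between a bounded number of breakpoints. A semialgebraic function of one variable grows at most polynomially at infinity.

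**(B) Limits** (Lion and Speissegger, 2004). A Hausdorff limit of nonempty compact sets from one semialgebraic family is semialgebraic.

**(C) Exponential sets** (Wilkie, 1996; van den Dries and Miller, 1994). An infinite subset of $\mathbb R^n$ that is first-order definable from polynomials and $\exp$ contains a nonconstant analytic arc.

**(D) Ax–Schanuel** (Ax, 1971). Let $\zeta_1,\dots,\zeta_d$, with $d\ge1$, be power series in one variable that have no constant term and are linearly independent over $\mathbb Q$. Then at least $d+1$ of $\zeta_1,\dots,\zeta_d,e^{\zeta_1},\dots,e^{\zeta_d}$ are algebraically independent over $\mathbb C$.

## 3 Main Results

### 3.1 Stationary Points in the Canonical Space

Stationarity combines two conditions. The condition $H(w)r=0$ involves only the network and is algebraic. The condition $r=p-y$ involves only the loss and is transcendental. We show that together they allow only finitely many predictions, even at infinity.

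For each $t$, fix a class $c_t$ with $y_{tc_t}>0$. Let $I=\{(t,c):c\ne c_t\}$, and put $Z_{tc}=F_{tc}-F_{tc_t}$ for $(t,c)\in I$. If the rows of $r$ sum to zero, then $r\cdot dF=\sum_{i\in I}r_i\,dZ_i$. For nonempty $S\subseteq I$, define on $\mathbb R^S$

$$
\ell_S(z)=\sum_t\log\Big(1+\sum_{c:(t,c)\in S}e^{z_{tc}}\Big)-y_S\cdot z .
$$

Its Hessian is positive definite, and its gradient is a rational function of the $e^{z_i}$.

Call a semialgebraic set $\Lambda\subseteq\mathbb R^S\times\mathbb R^S$ *isotropic* if $\rho(\tau)\cdot z'(\tau)=0$ along every semialgebraic $C^1$ arc $(z(\tau),\rho(\tau))$ in $\Lambda$.

**Lemma 1.** *If $\Lambda$ is isotropic, then only finitely many $z$ satisfy $(z,\nabla\ell_S(z))\in\Lambda$.*

**Proof:** Otherwise (C) gives a nonconstant analytic arc $z(\tau)$ of solutions. The functions $z_i(\tau)-z_i(0)$ generate a free abelian group. Let $\zeta_1,\dots,\zeta_d$ be a basis of it. Then $z(\tau)=z(0)+A\zeta(\tau)$ for an integer matrix $A$ of rank $d\ge1$, and (D) applies to the $\zeta_j$.

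On $\mathbb R^d\times(0,\infty)^d$ define

$$
\Phi(\zeta,\xi)=\big(z(0)+A\zeta,\ \nabla\ell_S(z(0)+A\log\xi)\big).
$$

Since $A$ has integer entries, $\Phi$ is a smooth rational map. Hence $W=\Phi^{-1}(\Lambda)$ is semialgebraic, and it contains the arc $(\zeta(\tau),e^{\zeta(\tau)})$. On a semialgebraic set of dimension at most $d$, any $d+1$ coordinates satisfy a nonzero polynomial equation. So (D) forces $\dim W\ge d+1$.

Take a $C^2$ cell $W_0\subseteq W$ of dimension at least $d+1$. Each tangent vector of $W_0$ is the velocity of a semialgebraic $C^1$ arc in $W_0$. By isotropy, the form $\nabla\ell_S(z(0)+A\log\xi)\cdot A\,d\zeta$ vanishes on $W_0$. So does its exterior derivative

$$
\sum_{j,k}\big(A^\top\nabla^2\ell_S\,A\big)_{jk}\,\frac{d\xi_j}{\xi_j}\wedge d\zeta_k .
$$

The matrix $A^\top\nabla^2\ell_SA$ is positive definite, so this two-form is nondegenerate on a space of dimension $2d$. It therefore cannot vanish on a subspace of dimension greater than $d$, a contradiction. ∎

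Next we show that the network supplies an isotropic set. For a center $a\in\mathbb R^M$ and $\varepsilon>0$, let $X(a,\varepsilon)$ consist of the triples $(u,r,v)\in\mathcal H$ such that the rows of $r$ sum to zero and

$$
|u-a|\,|v|\le\varepsilon,\qquad |r_iZ_i(u)|\le\varepsilon\quad(i\in I\setminus S). \tag{3}
$$

Here $r$ is a free variable, so these sets form a semialgebraic family. Let $\Lambda(a,\varepsilon)$ be the image of $X(a,\varepsilon)$ under $(u,r,v)\mapsto(Z_S(u),r_S)$.

**Lemma 2.** *Let $a_k\in\mathbb R^M$ be arbitrary, let $\varepsilon_k\to0$, and suppose the sets $\Lambda_k=\Lambda(a_k,\varepsilon_k)$ are nonempty. After passing to a subsequence, the set $\Lambda=\{q:\operatorname{dist}(q,\Lambda_k)\to0\}$ is semialgebraic and isotropic.*

**Proof:** Map the $\Lambda_k$ into the open unit ball by $q\mapsto q/\sqrt{1+|q|^2}$ and take closures. A subsequence converges in the Hausdorff metric. Its limit is semialgebraic by (B), and $\Lambda$ is the preimage of that limit.

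*Step 1: a derivative bound.* Let $h_\omega:[0,1]\to\mathbb R$ be a semialgebraic family, and let $\mu>0$. We claim that there is $\lambda$ such that, for every $\omega$,

$$
|h_\omega'|\le\lambda|h_\omega|\quad\text{outside a set of measure at most }\mu. \tag{4}
$$

Up to finitely many points, the exceptional set is the set where $h_\omega$ is locally $C^1$ and $|h_\omega'|>\lambda|h_\omega|>0$. By (A) it has at most $K$ components, with $K$ independent of $\omega$ and $\lambda$.

If the claim fails, then for every $\lambda$ one of these sets contains a closed interval of length $\mu/(2K)$. On this interval $h_\omega'/h_\omega$ has constant sign. So the values of $|h_\omega|$ at its endpoints differ by a factor of at least $e^{\lambda\mu/(2K)}$. Choose $\omega$ and the interval semialgebraically in $\lambda$. The factor is then a semialgebraic function of $\lambda$ that grows exponentially, contrary to (A).

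*Step 2: isotropy.* Suppose $\Lambda$ is not isotropic. After restricting and reparametrizing an arc, we have a semialgebraic $C^1$ arc $(z,\rho):[0,1]\to\Lambda$ with $\rho\cdot z'\ge\delta>0$. Its distance to $\Lambda_k$ tends to zero uniformly, since distance functions are 1-Lipschitz.

Choose, semialgebraically in $(a,\varepsilon,\tau)$, a point of $X(a,\varepsilon)$ whose image attains the distance from $(z(\tau),\rho(\tau))$ to $\Lambda(a,\varepsilon)$ up to an error $\varepsilon$. This gives functions $(u_k,r_k,v_k)(\tau)$ from one semialgebraic family, with

$$
Z_S(u_k)\to z,\qquad (r_k)_S\to\rho\qquad\text{uniformly on }[0,1].
$$

Each coordinate of $Z_S(u_k)-z$ has a bounded number of monotone pieces and tends uniformly to zero. Its derivative therefore tends to zero in $L^1$, which gives

$$
\int_0^1\big|(r_k)_S\cdot Z_S(u_k)'-\rho\cdot z'\big|\,d\tau\to0. \tag{5}
$$

Now apply (4) to the coordinates of $u_k-a_k$ and of $Z(u_k)$. We obtain one $\lambda$ and sets $E_k$ of measure at least $1/2$ on which all these bounds hold. By (1) and (3), almost everywhere on $E_k$,

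$$
\big|(r_k)_S\cdot Z_S(u_k)'\big|
\le|v_k|\,|u_k'|+\sum_{i\in I\setminus S}|(r_k)_i|\,|Z_i(u_k)'|
\le\lambda(1+|I|)\,\varepsilon_k .
$$

Since $\rho\cdot z'\ge\delta$, this contradicts (5). ∎

For a sequence of centers $\mathbf a=(a_k)$, let $\mathcal P(\mathbf a)$ be the set of all limits $\lim_k p(u_k)$, taken over sequences with

$$
\sup_kQ(u_k)<\infty,\qquad v_k\in DQ(u_k),\qquad |u_k-a_k|\,|v_k|\to0. \tag{6}
$$

Write $\mathcal P$ for this set when all $a_k=0$. It contains the predictions of every stationary point, and also those of stationary points at infinity.

**Theorem 1.** *The set $\mathcal P(\mathbf a)$ is finite for every sequence $\mathbf a$. In particular, $\mathcal P$ is finite.*

**Proof:** Otherwise choose distinct tables $p^1,p^2,\dots$ in $\mathcal P(\mathbf a)$ with the same support, and sequences $(u^j_k,v^j_k)$ as in (6). Since the loss is bounded along each sequence, this support contains the support of $y$. In particular it contains every $(t,c_t)$. Let $S$ be the rest of the support, which is nonempty because the tables are distinct.

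Fix $j$ and let $k\to\infty$, recalling that $Z_{tc}=\log(p_{tc}/p_{tc_t})$. The vector $Z_S(u_k^j)$ tends to a finite limit $z^j$. This limit determines $p^j$, and $p_S^j-y_S=\nabla\ell_S(z^j)$. For $(t,c)\in I\setminus S$ we have $y_{tc}=0$, so

$$(p_{tc}-y_{tc})Z_{tc}=p_{tc}\log(p_{tc}/p_{tc_t})\to0 .$$

There are only countably many sequences. Hence we can choose $\varepsilon_k\to0$ so slowly that, for each $j$, the triple $(u_k^j,\,p(u_k^j)-y,\,v_k^j)$ lies in $X(a_k,\varepsilon_k)$ for all large $k$. The isotropic set of Lemma 2 then contains all the distinct points $(z^j,\nabla\ell_S(z^j))$. This contradicts Lemma 1. ∎

### 3.2 Following Trajectories in the Literal Space

Finiteness of $\mathcal P$ does not yet give convergence. When the weights are large, a tiny change in them can move the predictions a long way. A trajectory might therefore jump between tables forever at almost no cost. We exclude this by placing the centers $a_k$ inside the jumps.

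**Theorem 2.** *For all $B,\delta>0$ there is $\eta>0$ with the following property. If a path on $[s_0,s_1]$ has $Q(w(s_0))\le B$ and cost at most $\eta$, then*

$$\|p(w(s_1))-p(w(s_0))\|_\infty\le\delta .$$

**Proof:** Suppose not. Then there are paths with initial loss at most $B$ and costs $\eta_k\to0$, along which some entry $\varphi$ of $p$ changes by more than $\delta$. Passing to a subsequence, we may take the same entry for all $k$. The loss along the $k$-th path is at most $B+\eta_k$.

Fix $k$. Say that a compact time interval $J$ *crosses* a closed interval $V$ if $\varphi(J)=V$. By continuity, if $\varphi(J)\supseteq V$, then some subinterval of $J$ crosses $V$. Start with an interval $V_0$ of length $\delta$ that is crossed by some $J_0$.

Given $J_j$ crossing $V_j$, let $L_j>0$ be the length of the path over $J_j$. Cut $V_j$ into two closed halves. For one of them, a length of at least $L_j/2$ is traveled during $J_j$ while $\varphi$ lies in that half. The cost is at most $\eta_k$, so this part of the path contains a point $u_k^j$ whose vector $v_k^j\in DQ(u_k^j)$ satisfies

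$$L_j\,|v_k^j|\le2\eta_k .$$

Let $V_{j+1}$ be the outer quarter of $V_j$ on the opposite side, and let $J_{j+1}\subseteq J_j$ cross it.

Let $a_k$ be the position of the path at a time in $\bigcap_jJ_j$. Then $|u_k^j-a_k|\le L_j$ for every $j$. Thus, for all $j<j'$,

$$
|u_k^j-a_k|\,|v_k^j|\le2\eta_k,\qquad
|\varphi(u_k^j)-\varphi(u_k^{j'})|\ge4^{-j-1}\delta .
$$

Pass to a diagonal subsequence in $k$ along which $p(u_k^j)$ converges for every $j$. The limits are distinct, and all belong to $\mathcal P(\mathbf a)$. This contradicts Theorem 1. ∎

**Theorem 3.** *Along every training path, and in particular along every gradient flow, $p(w(s))$ converges as $s\to\infty$ to an element of the finite set $\mathcal P$.*

**Proof:** By (2) the total cost is finite. So the loss is bounded, and the cost after time $s$ tends to zero. By Theorem 2, $p(w(s))$ is Cauchy.

By (2) and the Cauchy–Schwarz inequality, $|w(s)|=O(\sqrt s)$ as $s\to\infty$. Since $|v|^2$ is integrable, there are times $s_k\to\infty$ with $v(s_k)\in DQ(w(s_k))$ and $s_k|v(s_k)|^2\to0$. Hence $|w(s_k)|\,|v(s_k)|\to0$, and the limit lies in $\mathcal P$. ∎

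We turn to stochastic gradient descent, and assume for this purpose that $F$ is $C^2$. Its first two derivatives are continuous and semialgebraic, so they grow at most polynomially. Fix $q\ge0$ such that $Dp$, $\nabla^2Q$ and all minibatch gradients are $O((1+|w|)^q)$. The steps below decay in time and are also damped by this growth factor.

> **Algorithm 1: Stochastic gradient descent**
>
> Choose any $w_1$, any $h>0$, and $\alpha$ with $1-\frac1{12(q+1)}<\alpha\le1$. For $k=1,2,\dots$:
>
> 1. Draw a fresh minibatch, giving an unbiased estimate $G_k$ of $\nabla Q(w_k)$.
> 2. Set $h_k=h\,k^{-\alpha}(1+|w_k|)^{-q}$ and $w_{k+1}=w_k-h_kG_k$.

**Theorem 4.** *If $F$ is $C^2$, then with probability one the predictions $p(w_k)$ of Algorithm 1 converge to an element of $\mathcal P$.*

**Proof:** The increments of $w_k$ are $O(k^{-\alpha})$. By the choice of $\alpha$, it follows that $(1+|w|)^q=O(k^{1/12})$ for $w$ within bounded distance of $w_k$.

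Put $g_k=\nabla Q(w_k)$ and $\nu_k=h_k(G_k-g_k)$. The $\nu_k$ are martingale differences bounded by a constant times $k^{-\alpha}$. Since $2\alpha-\frac23>1$, the series $\sum k^{1/3}\nu_k$ converges almost surely. Summation by parts then gives $e_k:=\sum_{j\ge k}\nu_j=O(k^{-1/3})$.

We use the standard device of subtracting the future noise. The points $u_k=w_k-e_k$ satisfy $u_{k+1}=u_k-h_kg_k$. The segment $[u_k,u_{k+1}]$ lies within $O(k^{-1/3})$ of $w_k$. On it, $\nabla Q$ and $p$ therefore differ from their values at $w_k$ by at most $\delta_k=O(k^{-1/4})$. Consequently,

$$
Q(u_{k+1})\le Q(u_k)-\tfrac12h_k|g_k|^2+\tfrac12h_k\delta_k^2 .
$$

Since $\sum h_k\delta_k^2<\infty$ and $Q\ge0$, we get $\sum h_k|g_k|^2<\infty$.

Also $\sum h_k=\infty$. Otherwise $\sum h_k|g_k|$ would be finite by Cauchy–Schwarz, so $w_k$ would be bounded. Then $h_k$ would be at least a positive multiple of $k^{-\alpha}$, a contradiction.

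Traverse the $k$-th segment in time $h_k$. The resulting polygon satisfies (2), so Theorem 3 applies to it. Finally, $p(w_k)-p(u_k)\to0$. ∎

### 3.3 What happens when the disparity matrix degenerates?

By Theorem 3, loss of rank cannot destroy convergence. It can only add finitely many outcomes other than $y$. We now examine how these outcomes depend on the size of the network and on the starting point.

#### 3.3.1 Dead neurons

Suppose all first-layer units of a fully connected ReLU network are strictly inactive on the training set. This is an open condition, and gradient flow preserves it. All samples then receive the same prediction forever. So when the targets differ, $\mathcal P$ contains non-optimal tables at every width, and Gaussian initialization reaches them with positive probability.

#### 3.3.2 Redundant neurons

Wider networks have more ways to degenerate in the literal space. In the canonical space, the number of possibilities stays bounded. Consider the fully connected networks

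$$
h^0_t=x_t,\qquad z^l_t=W^lh_t^{l-1}+b^l\quad(1\le l\le L),\qquad h^l_t=\sigma(z^l_t)\quad(1\le l<L),
$$

with logits $z_t^L$ and a locally Lipschitz semialgebraic activation $\sigma$.

**Theorem 5.** *Fix the training set, the depth $L$ and the activation $\sigma$. There is a finite set $\mathcal P^*$ that contains the limiting predictions of every training path with $v\in\partial Q$, for every choice of the hidden widths.*

**Proof:** *Step 1: a disparity relation.* Call the finitely many points near which $\sigma$ is not $C^1$ its *kinks*. Let $(w,r,v)\in\mathcal H$ if there are backward signals $g^l_t$ such that $g_t^L=r_t$,

$$
g^l_{tj}=\sigma'(z^l_{tj})\,\big((W^{l+1})^\top g_t^{l+1}\big)_j
\quad\text{whenever }l<L\text{ and }z^l_{tj}\text{ is not a kink}, \tag{7}
$$

and the components of $v$ for $W^l$ and $b^l$ are $\sum_tg_t^l(h_t^{l-1})^\top$ and $\sum_tg_t^l$. At kinks the signals are unconstrained.

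This relation is semialgebraic. Along an absolutely continuous path, both $z^l_{tj}$ and $h^l_{tj}$ have derivative zero at almost every time when $z_{tj}^l$ is at a kink. So the usual backpropagation computation proves (1).

Applying (1) along coordinate lines shows that, at almost every $w$, the gradient $\nabla Q(w)$ is given by the signals that vanish at kinks. These signals are locally bounded. Condition (7) survives limits, and it survives convex combinations at a fixed $w$. Hence $\partial Q\subseteq DQ$.

Let $\mathcal P^*$ be the union of the sets $\mathcal P$ over the finitely many architectures whose hidden widths are at most $4T^2+1$. It is finite by Theorem 1.

*Step 2: compression.* Take a network with hidden widths at most $m$, a point $w$, and $v\in DQ(w)$ with signals $g$. Let $\Pi_l$ be the orthogonal projection onto the span of the $2T$ vectors $h_t^{l-1}$ and $(W^l)^\top g_t^l$. Replace each $W^l$ by $W^l\Pi_l$. This changes no forward or backward signal and does not increase $|w|$. Every $W^l$ now has rank at most $2T$.

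To neuron $j$ of hidden layer $l$, attach the vector

$$
\Big(1,\ \big(h^l_{tj}W^{l+1}_{\cdot j}\big)_{t\le T},\ \big(g^l_{tj}W^l_{j\cdot}\big)_{t\le T}\Big).
$$

For fixed $l$, these vectors lie in a space of dimension at most $4T^2+1$. By Carathéodory's theorem for cones, their sum equals a combination of them with coefficients $\beta^l_j\ge0$, of which at most $4T^2+1$ are nonzero. The first coordinate shows that $\beta_j^l\le m$. Put $\beta^0_j=\beta^L_j=1$.

Keep only the neurons with $\beta_j^l>0$, with their old biases, and set

$$
\hat W^l_{jk}=W^l_{jk}\,\beta_k^{l-1},\qquad \hat g^l_{tj}=\beta^l_j\,g^l_{tj}.
$$

The second block of the attached vectors shows that all retained preactivations, and hence the logits, are unchanged. The third block shows that

$$\big((\hat W^l)^\top\hat g_t^l\big)_k=\beta_k^{l-1}\big((W^l)^\top g_t^l\big)_k,$$

so $\hat g$ satisfies (7). We have obtained a small network with the same predictions, and $\hat v\in DQ(\hat w)$ with $|\hat w|\le m|w|$ and $|\hat v|\le m|v|$.

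*Step 3: conclusion.* By Theorem 3, the limit of a training path comes from a sequence satisfying (6) with $a_k=0$. Compress each term, and pass to a subsequence with a single architecture. Since $m$ is fixed, (6) still holds. So the limit lies in $\mathcal P^*$. ∎

#### 3.3.3 Dependence on initial conditions

For a fixed architecture, Kranz et al. (2025) found a threshold below which the loss must converge to its optimal value. Theorem 5 gives a threshold that does not depend on the width.

**Corollary 1.** *In the setting of Theorem 5 there is $\gamma>0$, independent of the widths, such that $p(w(s))\to y$ along every gradient flow whose loss ever falls below $\ell(y)+\gamma$.*

**Proof:** Take $\gamma>0$ smaller than $\ell(p)-\ell(y)$ for all $p\in\mathcal P^*\setminus\{y\}$. The loss does not increase, so $y$ is the only possible limit. ∎

In convex learning, the final predictions do not depend on the starting point. Networks keep this property locally.

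**Corollary 2.** *If $F$ is $C^2$, then the limiting predictions of gradient flow are locally constant on an open dense set of initializations.*

**Proof:** The limiting loss $Q_\infty$ is an infimum of continuous functions of the initialization, so it is upper semicontinuous. It takes finitely many values. In any nonempty open set, choose a point where it is least. Then it is constant on a neighborhood $U$ of that point.

Given $\delta>0$ and a starting point in $U$, take $\eta$ from Theorem 2 with $B$ larger than the initial loss. Choose a time at which the loss is below $Q_\infty+\eta$. The same inequality holds at that time for nearby starting points. So all their limits are within $\delta$ of their predictions at that time. The limit is therefore continuous on $U$. Since it takes finitely many values, it is locally constant there. ∎

### 3.4 Which assumptions are needed?

**The loss matters.** On $\mathbb R^2$, let $F(w)=(1+|w|^{-1})\,w/|w|$ for $|w|\ge1$ and $F(w)=2w$ otherwise. Use the squared error $Q=\frac12|F|^2$. Gradient flow from $|w|>1$ escapes radially, and its limiting outputs fill a circle. If $R$ is a rotation by a right angle, the flow $w'=-(\mathrm{Id}+R)\nabla Q$ satisfies (2). It follows a logarithmic spiral, along which $F(w)$ does not converge. So Theorems 1–3 fail for squared error.

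**O-minimality is not enough.** Take two binary samples, and choose logits that give their correct classes the probabilities $(1+\theta)/2$ and $1/(1+\theta)$, where $\theta=1/(1+e^{-w})$. This model is analytic and definable from $\exp$. Its loss is constant, so it has a continuum of stationary predictions.

**A sigmoid first layer is allowed.** Suppose the inputs are rational, the first layer uses tanh or the logistic function, and the later layers are locally Lipschitz and semialgebraic. Then $F$ becomes semialgebraic when each first-layer parameter $w_i$ is replaced by the variable $e^{w_i}$. In the new variables, use the Clarke relation, and replace $|u-a|\,|v|$ in (3) by

$$\sum_i\min\big(|u_i-a_i|,|u_i|\big)\,|v_i| .$$

Lemma 2 still holds, because (4) also applies to the coordinates of $u_k$. Since $\min(|e^x-1|,1)\le2|x|$, the new quantity is at most twice the value of $|u-a|\,|v|$ in the original variables. Hence Theorems 1–3 hold for these networks too.

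## 4 Final Remarks

We have shown that cross-entropy learning of a semialgebraic network always converges in the canonical space, to one of finitely many outcomes. A trajectory that failed to settle would produce an analytic arc of asymptotically stationary predictions, and the Ax–Schanuel theorem forbids such an arc.

Three questions remain open. The first is when a random initialization selects the optimal outcome in the feature-learning regime. The second is to find effective bounds on the number of outcomes and the speed of convergence. The third is whether Theorem 2 holds uniformly in the width, which would be a step toward removing the convergence hypothesis from mean-field theory.
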